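# Bernoulli Autoregressive Processes Can Keep Perfect Time at an Irrational Frequency

Claude

*Autonomous unpublished manuscript*

***Abstract*—Guarantees for generalized linear autoregressive models commonly assume that the process has a power spectral density. This article asks whether a single binary unit with logistic feedback can violate that assumption by keeping time forever, at a frequency incommensurate with the sampling grid. It can. For almost every frequency we construct coefficients with ℓ₁ norm arbitrarily close to 1 and decay $\ell^{-3/2+o(1)}$ whose unique stationary process has a spectral line at that frequency. The process retains exactly one piece of information from its remote past, a uniformly distributed phase. The norm 1 and the exponent 3/2 are both optimal. The proof adds feedback loops at infinitely many time scales, each of which suppresses the phase diffusion of the previous one.**

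***Index Terms*—Autoregressive processes, chains with complete connections, long-term memory, phase diffusion, spectral lines.**

## I. Introduction

Consider a binary time series $x_t\in\{-1,1\}$ evolving as

$$\mathbb E[x_t\mid x_{t-1},x_{t-2},\dots]=\tanh\big((a*x)_t\big),\qquad (a*x)_t=\sum_{\ell\ge1}a_\ell x_{t-\ell},\tag{1}$$

where the *filter* $a$ is absolutely summable. If $a_\ell=0$ for $\ell>p$, this is the one-variable logistic case of the GVAR($p$) model of Pandit *et al.* [1]. Their Assumption (A1) requires a power spectral density. Their examples let $p$ grow while the coefficients decay faster than $\ell^{-3/2}$.

For finite $p$ the density exists. The filter may make the unit oscillate, but every symbol is noisy, so the phase diffuses and the spectral peak has positive width. We ask whether a fading memory can stop this diffusion completely.

An oscillation with an integer period has finitely many phases, and the sampling grid can hold it in one of them. If $\omega/2\pi$ is irrational, the phases of an oscillation at frequency $\omega$ form a circle and none is preferred. The unit must then store a real number forever, using only noisy bits and one linear filter.

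### A. Key Contributions

Theorem 1 shows that this is possible for almost every prescribed $\omega$. It also identifies the long-term memory of the process: the stationary law is unique, and its remote past is generated by the phase.

The example lies at three thresholds at once. By Theorem 2, no spectral line exists if $\|a\|_1<1$, if $a_\ell$ decays with exponent above $3/2$, or if the transfer function is Hölder continuous of order above $1/2$.

The main technical step is a renormalization result, Proposition 1. It turns a filter that responds to a weak sinusoid into one that responds to a much weaker sinusoid, with almost no loss of statistical efficiency. No gain has to be tuned to a critical value, because time invariance supplies an exact rotational symmetry.

### B. Previous Work

Process (1) is a chain with complete connections. Its stationary law is unique under the Dobrushin condition of Fernández and Maillard [2], and under the square-summability condition of Johansson and Öberg [3]. Gallesco, Gallo and Takahashi [4] weakened the latter condition and proved $\beta$-mixing under it.

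Bramson and Kalikow [5] gave the first continuous positive kernel with several stationary laws, and Hulse [6] gave a logistic example. Berger, Hoffman and Sidoravicius [7] reached variations in $\ell^{2+\eta}$ with a kernel that is not autoregressive. These constructions preserve one bit.

The closest result is that of Berger, Conache, Johansson and Öberg [8]. By alternating signs in the example of [7], they obtain a unique stationary law that is not weakly mixing. Their oscillation has period two, and a change of signs cannot produce an irrational frequency. We know of no earlier example of (1) with such a line, at any rate of decay.

Several ideas below are classical. Hierarchies of scales go back to Dyson [9] and [5]. Goldobin, Rosenblum and Pikovsky [10] observed that delayed feedback can reduce phase diffusion. The limiting diffusion in Section V is the noisy phase-locked loop studied by Viterbi [11]. Averaging through a Poisson equation is standard in stochastic approximation [12], and our phase coordinate is the usual linear approximation to the isochrons of a limit cycle.

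Section II introduces the objects used in the construction, and Section III states the results. Section IV derives Theorem 1 from Proposition 1, which is proved in Sections V and VI. Section VII lists open problems. Three preliminary lemmas are proved in the Appendix.

*Notation:* Let $\mathcal F_t=\sigma(x_u:u<t)$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The *logit* at time $t$ is $\operatorname{artanh}\mathbb E_tx_t$. The *overlap* of two laws is one minus their total variation distance. We identify $\mathbb C$ with $\mathbb R^2$, write $\langle q,z\rangle=\operatorname{Re}(\bar qz)$, and take derivatives in the real sense. *Interpolation* refers to the inequality $\|g\|_{C^j}\le C\|g\|_\infty^{1-j/l}\|g\|_{C^l}^{j/l}$ on a fixed disc or interval.

## II. Models and Methods

A *stationary solution* is a stationary process $(x_t)_{t\in\mathbb Z}$ satisfying (1). One always exists, since the right side of (1) is continuous in the past. Its *remote past* is $\mathcal F_{-\infty}=\bigcap_t\mathcal F_t$.

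We fix a frequency such that, for some $c_\omega>0$,

$$|e^{ij\omega}-1|\ge c_\omega j^{-2}\quad\text{for all }j\ge1.\tag{2}$$

Almost every $\omega$ qualifies. By continued fractions, (2) implies that the points $e^{il\omega}$, $0\le l\le Cu^{-2}$, are $u$-dense in the circle. We write $Y_t=x_te^{-i\omega t}$.

Each stage of the construction has a large integer parameter $K$ and the scales

$$\Lambda=e^{K^4},\quad R=e^{K^5},\quad \kappa=e^{K^6},\quad \delta=R^{-1/3},\quad \sigma=(K^3/\kappa)^{1/2}.$$

Thus $\Lambda=R^{o(1)}$ and $R=\kappa^{o(1)}$. Within a stage, constants $c,C$ depend only on $\omega$ and on a structural constant $c_0\in(0,1)$, and $K$ is large in terms of these two.

### A. Driven Chains

**Lemma 1 (Perturbing the Logits):**

(a) Suppose the logits of two laws $P,\tilde P$ differ by $d_t$, with $\sum_td_t^2\le Q$ along every path. Then their total variation distance is at most $\sqrt Q$, and their overlap is at least $e^{-Q}/2$. Given two such pairs, a statistic with overlap $v$ under $P_1,P_2$ has overlap at least $v^2e^{-Q}/2$ under $\tilde P_1,\tilde P_2$.

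(b) Suppose a law on $n$ symbols depends on $z\in\mathbb C$ through terms $\operatorname{Re}(\epsilon_tz)$ added to the logits, with $|\epsilon_t|\le\epsilon$. Then its derivatives of order $j$ in $z$ have $\ell_1$ norm at most $C_j(\epsilon\sqrt n)^j$.

Let $a$ be a filter with $p$ lags, and let $X_t=(x_{t-1},\dots,x_{t-p})$. Fix $\epsilon\in\mathbb C\setminus\{0\}$ with $T:=|\epsilon|^{-2}\ge c_0$. For $|z|\le3$, the *driven chain* $P^z$ has logits

$$(a*x)_t+\operatorname{Re}(\epsilon ze^{i\omega t}).$$

Moving the time origin to $t$ replaces $z$ by $ze^{i\omega t}$. Our first assumption is:

**(R1)** $p\le t_0:=\lceil K^3T\rceil$. For every $|z|\le3$ and any two initial histories, the laws of $X_{t_0}$ under $P^z$ have overlap at least $1/\Lambda$.

Under (R1), $P^z$ has a unique two-sided version, started at time $-\infty$. Let $M(z)$ be the mean of $x_0$ in this version, and define the *response*

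$$F(z)=\frac1{2\pi}\int_0^{2\pi}M(ze^{i\alpha})e^{-i\alpha}\,d\alpha=f(|z|)\,z.$$

The second equality defines the complex function $f$, and expresses the rotational symmetry. Note that $|F|\le1$.

**Lemma 2 (Response and Noise):** Assume (R1).

(a) If $|g|\le1$, the two-sided mean of $g(X_0,x_0)$ has $C^j$ norm in $z$ at most $\Lambda^{C_j}$. Hence so does $F$.

(b) There are functions $\chi(X,\cdot)$ with $C^2$ norm at most $\Lambda^CT$ such that, with $\chi_t(z)=e^{-i\omega t}\chi(X_t,ze^{i\omega t})$, the process $\sum_{0\le u<t}(Y_u-F(z))+\chi_t(z)$ is a $P^z$-martingale.

(c) There are quadratic forms $S_z$, $\Lambda^C$-Lipschitz in $z$, with $S_{ze^{i\alpha}}(qe^{i\alpha})=S_z(q)$, such that from any initial history

$$\mathbb E^z\Big\langle q,\sum_{0\le u<t}(Y_u-F(z))\Big\rangle^2=tT\,S_z(q)+O(\Lambda^CT^2|q|^2).$$

Moreover, $S_z(q)\ge\langle q,\partial_eF(z)\rangle^2$ for every unit direction $e$.

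### B. Resonators and Loops

We call $(a,\epsilon)$ a *$K$-resonator* if it satisfies (R1) and the next two assumptions.

**(R2)** There is $r\in[c_0,1]$ such that $\operatorname{Re}f(r)=1$, $|\operatorname{Im}f(r)|+|\operatorname{Im}f'(r)|\le1$, and

$$\frac{\operatorname{Re}f(\rho)-1}{r-\rho}\ge \frac{c_0}{20}\quad\text{for }\rho\in[0,3]\setminus\{r\}.$$

Given (R2), put

$$\lambda=f(r),\quad \mu=1-i\,\frac{\operatorname{Im}f'(r)}{\operatorname{Re}f'(r)},\quad A=|\lambda|r,\quad s=\frac{r^2S_r(i\bar\mu)}{|\mu|^2}.$$

**(R3)** $S_z(q)\le K^3|q|^2$ for all $z,q$, and $c_0\le s\le1/c_0$.

Here $A$ is the amplitude of the response and $s$ measures its phase noise. We next drive a resonator with an average of its own output. Set

$$m=\lceil\kappa T\rceil,\qquad n=\lceil RT\rceil,\qquad h=n/m\asymp R/\kappa.$$

A *loop* is a process with logits $(a*x)_t+\operatorname{Re}(\epsilon Z_te^{i\omega t})$, where

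$$Z_{t+1}=Z_t+\frac{Y_t-\lambda Z_t+w_t}{m},\qquad |Z_0|\le2,\quad |w_t|\le\kappa^{-0.99}.\tag{3}$$

The initial history is arbitrary, and $w_t$ may be any function of $(x_u)_{u\le t}$. Since $|1-\lambda/m|\le1-0.9/m$, we always have $|Z_t|\le2$ and $|Z_{t+1}-Z_t|\le4/m$. A loop restarted at time $t$ is a loop with initial state $(X_t,Z_te^{i\omega t})$.

The *phase* of $z\ne0$ is $\vartheta(z)=\operatorname{Im}(\mu\log(z/r))$, taken modulo $2\pi$. A time $t$ is *good* if $\big||Z_t|-r\big|\le K^7\sigma$.

## III. Main Results

**Theorem 1:** Let $\omega$ satisfy (2) and let $\eta>0$. There are a filter $a$ and constants $C,r_\infty>0$ with

$$\|a\|_1\le1+\eta,\qquad |a_\ell|\le C\ell^{-3/2}\exp\!\big(C(\log\ell)^{12/13}\big),\tag{4}$$

such that the following hold.

1. Model (1) has exactly one stationary law.
2. There is a random phase $\alpha$, uniform on the circle, such that almost surely
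$$\lim_{t\to\infty}\frac1t\sum_{u=0}^{t-1}x_ue^{-i\omega u}=r_\infty e^{i\alpha}.$$
In particular, the spectral measure has atoms of mass $r_\infty^2$ at $\pm\omega$.
3. Up to null sets, $\mathcal F_{-\infty}=\sigma(\alpha)$. Moreover, $\mathbb E[x_t\mid\mathcal F_{-\infty}]=\Gamma(\omega t+\alpha)$ for a continuous nonconstant function $\Gamma$.

If the bound on $\|a\|_1$ is dropped, one can also have $r_\infty\ge2/\pi-\eta$.

The next result shows that (4) is sharp. Cases (i) and (ii) are known [2]–[4]. Case (iii) is a short consequence of [4].

**Theorem 2:** Suppose that one of the following holds:

(i) $\|a\|_1<1$;

(ii) $\sum_{t\ge1}\big(\sum_{\ell\ge t}|a_\ell|\big)^2<\infty$;

(iii) $\hat a(\xi)=\sum_\ell a_\ell e^{-i\ell\xi}$ is Hölder continuous of some order $\gamma>1/2$.

Then the stationary law is unique and $\mathcal F_{-\infty}$ is trivial. Hence the spectral measure is absolutely continuous.

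*Proof:* In case (i), run two histories with common uniform random variables. The disagreement probabilities satisfy $d_t\le\sum_\ell|a_\ell|d_{t-\ell}$, so they tend to zero uniformly in the histories. This gives both conclusions.

For the other cases we use [4, Theorems 1 and 2]. They state that a continuous positive kernel on a finite alphabet has a unique, $\beta$-mixing stationary law if the following holds: for any two pasts, the squared differences of the transition probabilities are summable along every common continuation. So it suffices to bound $\sum_{t\ge0}(a*y)_t^2$ when $|y|\le2$ and $y$ is supported on negative times. Under (ii) this is immediate.

Under (iii), Jackson's theorem gives $\hat a=\sum_jq_j$, where $q_j$ is a trigonometric polynomial of degree at most $2^j$ and $\|q_j\|_\infty\le C2^{-j\gamma}$. At times $t\ge0$, the filter $q_j$ sees only $2^j$ entries of $y$. For finitely supported $y$, Parseval's identity therefore bounds the $\ell_2$ norm by $C\sum_j2^{j(1/2-\gamma)}<\infty$. Fatou's lemma extends the bound to all $y$. ∎

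### A. Remarks on Theorem 1

a) *Decay:* For one variable, the identity dictionary and a fixed link, the sum in (ii) is a multiple of the squared norm $\|\Theta\|_\star^2$ of [1]. Its exponent $3/2$ arises there from a Kullback–Leibler bound. The two theorems show that it is the critical exponent for keeping time. We do not apply the additional rescaling of the link by $1/p$ used in [1].

b) *Smoothness:* By (4), the transfer function in Theorem 1 is Hölder of every order below $1/2$, so (iii) is sharp too. In contrast, give independent random signs to coefficients of size $O(\ell^{-1-\eta})$. Kolmogorov's continuity criterion shows that (iii) then holds almost surely.

c) *Strength of the Line:* Always $r_\infty\le\lim_t t^{-1}\sum_{u<t}|\cos(\omega u+\alpha)|=2/\pi$. So the last claim of Theorem 1 is optimal.

### B. Special Cases

*Finitely many lags:* Truncate the filter at lag $p$. Every weak limit of the resulting stationary AR($p$) laws solves (1), so these laws converge to the law in Theorem 1. Each has a spectral density. As $p\to\infty$, spectral mass at least $r_\infty^2$ accumulates in every neighborhood of $\omega$.

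*Two unconnected units:* Take independent copies $x,\tilde x$ with phases $\alpha,\tilde\alpha$. By part 3, the autocovariance of $x_t-\Gamma(\omega t+\alpha)$ tends to zero. Hence

$$\frac1t\sum_{u<t}x_u\tilde x_u\to\frac1{2\pi}\int_0^{2\pi}\Gamma(v+\alpha)\Gamma(v+\tilde\alpha)\,dv .$$

This entry of the empirical Gram matrix has a random limit, which is a nonconstant continuous function of $\alpha-\tilde\alpha$.

## IV. Proof of Theorem 1

The proof needs a first resonator, a bound on the amplitude of a loop, and an inductive step.

**Lemma 3 (First Resonator):** Let $0<\eta\le1$ and $\epsilon>2\eta$. There are $c_0$ and a finite filter with $\|a\|_1=1-\eta$ such that $(a,\epsilon)$ is a $K$-resonator for all large $K$, with $A\ge4c_0$ and $4c_0\le s\le1/(4c_0)$. If $\eta=1$, then $A\to2/\pi$ as $\epsilon\to\infty$.

**Lemma 4 (Amplitude):** Consider any loop around a $K$-resonator.

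(a) With probability at least $1-\kappa^{-20}$, all times in $[R^3m,\kappa^3m]$ are good.

(b) Suppose time $0$ is good. With probability at least $1-\kappa^{-20}$, $\big||Z_t|-r\big|\le3K^7\sigma$ for all $t\le\kappa^3m$. Also, for each $t\in[Km,2Km]$, we have $|Z_t-re^{i\vartheta(Z_0)}|\le C\sigma$ with probability at least $3/4$.

**Proposition 1:** Let $(a,\epsilon)$ be a $K$-resonator with $A\ge2c_0$ and $2c_0\le s\le1/(2c_0)$. There are $\beta\in\mathbb R$ and $\epsilon^+\in\mathbb C$, with $|\beta|\le R^C/\kappa$ and $|\epsilon^+|\asymp K|\epsilon|/\kappa$, for which the following holds. Put $\lambda_1=\lambda+i\beta$, $p^+=K^7m$ and

$$a^+_\ell=a_\ell+\frac1m\operatorname{Re}\big(\epsilon(1-\lambda_1/m)^{\ell-1}e^{i\omega\ell}\big)\mathbf 1\{\ell\le p^+\}.\tag{5}$$

Then $(a^+,\epsilon^+)$ is a $K^+$-resonator for every integer $K^+\in[K,2K]$. The differences $A^+-A$, $s^+-s$ and $\lambda^+-1$ are $O(1/K)$.

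The new term in (5) adds $\operatorname{Re}(\epsilon W_te^{i\omega t})$ to the logit, where

$$W_t=\frac1m\sum_{\ell=1}^{p^+}\Big(1-\frac{\lambda_1}m\Big)^{\ell-1}Y_{t-\ell},\qquad m(W_{t+1}-W_t)=Y_t-\lambda_1W_t+O(\kappa^{-10}).\tag{6}$$

Note that $|W_t|\le1.2$.

*The filter.* Apply Lemma 3 with $\epsilon=3\eta$. Iterate Proposition 1 with $K_k=(k+k_0)^2$, $k\ge0$. For large $k_0$ the sum $\sum_k1/K_k$ is as small as we wish. So the hypotheses persist, and $A_k$ and $r_k$ converge to a common limit $r_\infty=A_0+O(1/k_0)>0$. Let $a$ be the limit of the filters.

Stage $k$ adds at most $1.2|\epsilon_k|$ to the $\ell_1$ norm. Hence $\|a\|_1\le1+3\eta$, which gives the first bound in (4) after renaming $\eta$. Starting instead from $\eta=1$ and a large $\epsilon$ gives the last claim of the theorem.

The coefficients added at stage $k$ are supported on $\ell\le p_{k+1}$ and are bounded by $|\epsilon_k|/m_k\le\kappa_kp_{k+1}^{-3/2}$. Since $T_{k+1}\asymp T_k\kappa_k^2/K_k^2$, we have $\log p_{k+1}\asymp k^{13}$ and $\log\kappa_k\asymp k^{12}$ as $k\to\infty$. Summing over the stages with $p_{k+1}\ge\ell$ proves the second bound in (4).

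*The line.* Take any stationary solution. For each $k$, it is a loop around the $k$th resonator, with

$$Z^{(k)}_t=W_t^{(k)}+v_t,\qquad v_t=\sum_{j>k}\frac{\epsilon_j}{\epsilon_k}W_t^{(j)}.$$

Indeed, $|v_t|$ and $m_k|v_{t+1}-v_t|$ are $O(K_k/\kappa_k)$, so (6) implies (3).

Let $\Xi$ be the spectral component of $x_0$ at frequency $\omega$. By the ergodic theorem, it is the almost sure limit of both the forward and the backward averages of $Y_t$. In particular, it is $\mathcal F_{-\infty}$-measurable. The transfer functions defining $W_0^{(k)}$ are bounded and converge pointwise to the indicator of $\{\omega\}$. Thus $Z_0^{(k)}\to\Xi$ in $L^2$.

Lemma 4(a), applied from time $-\lceil R_k^3m_k\rceil$, now gives $|\Xi|=r_\infty$ almost surely. The shift multiplies $\Xi$ by $e^{i\omega}$, so $\alpha=\arg\Xi$ is uniform. This proves part 2.

*The remote past.* Let $g$ depend on finitely many symbols before time $0$, with $|g|\le1$. Take $k$ large enough that $g$ is a function of $X_0$. Let $G_k(z)$ be its mean in the two-sided driven chain of stage $k$, and put $\Gamma_k(v)=G_k(r_ke^{iv})$. These functions are $\Lambda_k^C$-Lipschitz.

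Over $n$ steps, $Z$ moves by at most $4h$. By Lemma 1(a), the loop is then within total variation $R^C/\kappa$ of a driven chain, which forgets its start by (R1). So every loop of stage $k$ satisfies

$$\mathbb E[g\mid\mathcal F_{-n_k}]=G_k(Z_0)+O(R_k^C/\kappa_k).\tag{7}$$

The two-sided driven chain of stage $k+1$ with $z=r_{k+1}$ is also a loop of stage $k$. Apply (7) to it at each time $0\le u\le\sqrt{\kappa_k}$, and use Lemma 4(a). This gives

$$\Gamma_{k+1}(\omega u)=\mathbb E\,\Gamma_k(\omega u+\arg Z_0)+O(\kappa_k^{-2/5}).$$

The points $\omega u$ are $C\kappa_k^{-1/4}$-dense. Hence $\Gamma_{k+1}$ is uniformly within $\kappa_k^{-1/5}$ of an average of translates of $\Gamma_k$. These errors are summable, so the $\Gamma_k$ are equicontinuous. A subsequence converges uniformly to a function $\Gamma_g$ that does not depend on the stationary solution.

Now let $k\to\infty$ in (7) along this subsequence, for the stationary solution. Reverse martingale convergence gives $\mathbb E[g\mid\mathcal F_{-\infty}]=\Gamma_g(\alpha)$. Every function of finitely many symbols is a multiple of a shift of such a $g$, so $\mathcal F_{-\infty}=\sigma(\alpha)$. Part 3 follows, and $\Gamma$ is nonconstant by part 2. Finally, $\mathbb Eg=\frac1{2\pi}\int\Gamma_g$ for every stationary solution, which proves part 1. ∎

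## V. Adding a Feedback Loop: Proof of Proposition 1

A loop has *type* $(w,\beta)$ if $w_t=w-i\beta Z_t+O(\kappa^{-10})$, where $w\in\mathbb C$ and $\beta\in\mathbb R$ are constants with $|w|\le K^2/\kappa$ and $|\beta|\le\kappa^{-0.995}$.

**Lemma 5 (Merging):** Consider two loops of the same type with $|Z_0-\tilde Z_0|\le C\sigma$. They can be coupled so that, with probability at least $e^{-CK^3}$, they emit the same symbols during $[n,n+p^+)$ and end with $|Z-\tilde Z|\le C\kappa^{-10}$.

Define a diffusion constant and a long block length by

$$D=\frac{|\mu|^2sT}{2m^2r^4},\qquad B=n\lceil\kappa^{3/4}/h\rceil .$$

Then $Dm\asymp1/\kappa$ and $DB\asymp\kappa^{-1/4}$. Starting from a good time, let $\theta_t$ be the real lift of $\vartheta(Z_t)$ with increments $O(1/m)$. We freeze it if $|Z_t|$ falls below $r/2$.

**Lemma 6 (Phase Diffusion):** There is a real $\beta$, with $|\beta|\le R^C/\kappa$, such that every loop of type $(w,\beta)$ with time $0$ good satisfies

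$$\mathbb E(\theta_B-\theta_0)=\frac B{mr}\operatorname{Im}(\mu we^{-i\theta_0})+O(\delta DB),$$

$$\mathbb E(\theta_B-\theta_0)^2=2DB(1+O(\delta)),\qquad \mathbb E\max_{t\le B}|\theta_t-\theta_0|^4\le R^C\kappa^{-1/2}.$$

We use this $\beta$ in (5), and set

$$\epsilon^+=\epsilon\,\frac{KDmr}{\mu\lambda_1}\,e^{-i\arg\lambda},\qquad\text{so that}\qquad DT^+=\frac{2A^2}{K^2s}\big(1+O(|\beta|)\big).\tag{8}$$

By (6), the chain $(a^+,\epsilon^+)$ driven by $z$ is a loop of type $(w,\beta)$, with $Z_t=W_t+\epsilon^+z/\epsilon$ and $w=\lambda_1\epsilon^+z/\epsilon$.

*Step 1: (R1).* First take $z=0$. Run two copies independently from arbitrary histories for $\lceil R^3m\rceil$ steps. By Lemma 4(a), with probability $1-o(1)$ all later times used below are good for both.

Let $U_j$ be the difference of their lifted phases after $jB$ further steps, with $U_0\in[0,2\pi)$. Put $J=\lceil100/(DB)\rceil$. Stop at the first index $\iota$ at which $U_j\notin[0,2\pi]$, a copy is not good, or $j=J$. Before then, Lemma 6 shows that $(U_j-\pi)^2$ has drift at least $3DB$. The fourth moment bound controls the overshoot, so

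$$3DB\,\mathbb E\iota\le\mathbb E(U_\iota-\pi)^2\le2\pi^2+C(JR^C\kappa^{-1/2})^{1/2}\le21.$$

Thus, with probability at least $0.9$, there is a good time within $C/D$ steps at which the phases agree modulo $2\pi$ up to $C/m$.

From the first such time, run $Km$ more steps. By Lemma 4(b), $|Z-\tilde Z|\le C\sigma$ with probability at least $1/2$. Lemma 5 then makes the last $p^+$ symbols agree with probability at least $e^{-CK^3}$, after which the copies stay together.

The total time is at most $C/D\le t_0^+$, by (8). So the overlap at time $t_0^+$ is at least $e^{-CK^3}$. For $|z|\le3$, apply Lemma 1(a) with $Q=9t_0^+/T^+\le CK^3$. The overlap remains at least $e^{-CK^3}\ge1/\Lambda^+$. Also $p\le p^+\le t_0^+$.

This proves (R1). Lemma 2 now applies to $(a^+,\epsilon^+)$, and $\Lambda^+\le\Lambda^{16}$.

*Step 2: The New Response and Noise.* By symmetry, take $z=\rho\in[0,3]$. Put $\gamma=K\rho$ and $\psi_j=\vartheta(Z_{jB})+\arg\lambda$. By (8), the main term of the drift in Lemma 6 is $-DB\gamma\sin\psi_j$. Define

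$$\mathcal L\varphi=\varphi''-\gamma\sin(\psi)\varphi',\qquad \Pi(d\psi)=\frac{e^{\gamma\cos\psi}\,d\psi}{2\pi I_0(\gamma)},\qquad b(\gamma)=\Pi(e^{i\psi})=\frac{I_1(\gamma)}{I_0(\gamma)},$$

where $I_0,I_1$ are modified Bessel functions.

Let $g$ be periodic with $\|g\|_{C^1}\le e^{CK}$. Direct integration solves $-\mathcal L\varphi=g-\Pi g$ with $\|\varphi\|_{C^3}\le e^{CK}$. Suppose time $jB$ is good. The third absolute moment in Lemma 6 is at most $R^C\kappa^{-3/8}\le\delta DB$. So by Taylor's formula, $\varphi(\psi_{j+1})-\varphi(\psi_j)$ has conditional mean $DB\,\mathcal L\varphi(\psi_j)$ and conditional variance $2DB\,\varphi'(\psi_j)^2$, each up to $O(e^{CK}\delta DB)$.

Choose a multiple $t$ of $B$ with $Dt\asymp1/\delta$. By Lemma 4(a), all the times $jB\le t$ with $j\ge1$ are good, except with probability $\kappa^{-20}$. Summation gives

$$DB\sum_{j<t/B}(g(\psi_j)-\Pi g)=\mathcal M+O_{L^2}(e^{CK}),\qquad \mathbb E\mathcal M^2=2Dt\,\Pi(\varphi'^2)+O(e^{CK}),\tag{9}$$

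where $\mathcal M$ is a sum of martingale differences. The second formula uses the expectation of the first, with $\varphi'^2$ in place of $g$.

By (6), $\sum_{u<t}Y_u=\lambda_1\sum_{u<t}W_u+O(m)$. For $u$ in the $j$th long block, $j\ge1$, Lemmas 4 and 6 give $\lambda_1W_u=Ae^{i\psi_j}+O_{L^2}(R^C\kappa^{-1/8})$. Take $g=\langle q,e^{i\psi}\rangle$ with $|q|=1$, and call the solution $\varphi_q$. Then (9) yields

$$D\Big\langle q,\sum_{u<t}(Y_u-Ab(\gamma))\Big\rangle=A\mathcal M+O_{L^2}(e^{CK}).$$

Compare first the means, and then the second moments, with Lemma 2(b) and (c). Using (8), we obtain

$$F^+(\rho)=Ab(K\rho)+O(\Lambda^C\delta),\qquad S^+_\rho(q)=K^2s\,\Pi(\varphi_q'^2)+O(\Lambda^C\sqrt\delta).\tag{10}$$

*Step 3: (R2).* Both $F^+$ and $Ab(K\,\cdot)$ have $C^4$ norm at most $\Lambda^C$. Interpolation in (10) shows that they differ by $O(\Lambda^C\sqrt\delta)$ in $C^2[0,3]$. Both vanish at $0$, so $f^+$ is equally close to $f_*(\rho)=Ab(K\rho)/\rho$ in $C^1[0,3]$.

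We use the standard facts that $b(\gamma)/\gamma$ decreases, and that $b(\gamma)=1-O(1/\gamma)$ and $b'(\gamma)=O(\gamma^{-2})$ for large $\gamma$. They give $f_*=A/\rho+O(1/K)$ in $C^1[A/2,3]$, and $f_*\ge7/4$ on $[0,A/2]$. Hence $\operatorname{Re}f^+$ crosses $1$ at a single point $r^+=A+O(1/K)$, and $r^+\le1$ because $|F^+|\le1$.

This gives (R2). Both $\lambda^+-1$ and $\mu^+-1$ are $O(\Lambda^C\sqrt\delta)$, so $A^+=A+O(1/K)$.

*Step 4: (R3).* For $q=i$ and $q=1$, the solutions are given by

$$\varphi_i'(\psi)=\frac1\gamma\Big(1-\frac{e^{-\gamma\cos\psi}}{I_0(\gamma)}\Big),\qquad \varphi_1'(\psi)=\int_\psi^\pi(\cos v-b(\gamma))\,e^{\gamma(\cos v-\cos\psi)}\,dv,$$

with the first extended by continuity to $\gamma=0$. Thus $\Pi(\varphi_i'^2)=\gamma^{-2}(1-I_0(\gamma)^{-2})\le C$. The function $\varphi_1'$ is odd and is bounded by $2\pi$ on $[0,\pi]$. So (10) gives $S_z^+(q)\le CK^2|q|^2$.

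At $\rho=r^+$ we have $\gamma=Kr^+$, and (10) gives

$$s^+=s\big(1-I_0(Kr^+)^{-2}\big)+O(\Lambda^C\sqrt\delta)=s+O(1/K).$$

This proves (R3) and the proposition. ∎

## VI. Amplitude and Phase of a Loop: Proof of Lemmas 4–6

### A. One Block

Let $V(z)=F(z)-\lambda z$ and $\hat Z_t=Z_t+\chi_t(Z_t)/m$. Then $|\hat Z_t-Z_t|\le\Lambda^C/\kappa\le h$. Fix $t$, put $z=Z_t$, and define

$$\xi=\frac1m\Big[\sum_{u=t}^{t+n-1}(Y_u-F(z))+\chi_{t+n}(z)-\chi_t(z)\Big].$$

During the block, $Z$ stays within $4h$ of $z$. Hence, on every path,

$$\hat Z_{t+n}-\hat Z_t=hV(z)+\xi+O\big(h^2+h\sup|w_u|\big).\tag{11}$$

By Lemma 1(a), the conditional law of the block is within total variation $R^C/\kappa$ of $P^z$. Lemma 2 therefore gives, for bounded $q$,

$$|\xi|\le Ch,\qquad |\mathbb E_t\xi|\le R^Ch/\kappa,\qquad \mathbb E_t\langle q,\xi\rangle^2=\frac{nT}{m^2}\big(S_z(q)+O(\delta)\big).\tag{12}$$

Here $nT/m^2\sim h/\kappa$, and the last error uses $\Lambda^CR^{-1/2}\le\delta$. In particular, the increment (11) has conditional mean $hV(\hat Z_t)+O(h\kappa^{-0.99})$.

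When $|z|\ge r/2$, let $\Delta_t=\operatorname{Im}(\mu\operatorname{Log}(\hat Z_{t+n}/\hat Z_t))$ be the phase increment. By (11),

$$\Delta_t=h\operatorname{Im}\big(\mu(f(|z|)-\lambda)\big)+\operatorname{Im}(\mu\xi/z)+O\big(h^2+h\sup|w_u|\big).\tag{13}$$

We chose $\mu$ so that $\mu f'(r)$ is real. The first term is therefore $O(\Lambda^Ch(|z|-r)^2)$. On the annulus $\big||z|-r\big|\le6K^7\sigma$, (12) and the symmetry of $S$ give

$$|\Delta_t|\le Ch,\qquad |\mathbb E_t\Delta_t|\le Ch\kappa^{-0.99},\qquad \mathbb E_t\Delta_t^2=2Dn(1+O(\delta)).\tag{14}$$

### B. Proof of Lemma 4

Write $\rho_j=|\hat Z_{jn}|$.

*Leaving the origin.* Suppose $\rho_j\le r/2$. The tangential derivative of $F$ at $z$ has modulus $|f(|z|)|\ge1$. So Lemma 2(c) and (12) show that (11) has variance at least $ch/\kappa$. Together with (R2), this shows that $\rho_j^2$ has drift at least $ch(\rho_j^2+1/\kappa)$.

Put $H_j=\rho_j^2+R^2/\kappa$. Then

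$$|H_{j+1}-H_j|\le Ch(\rho_j+h)\le H_j/2,\qquad (H_{j+1}-H_j)^2/H_j\le Ch(\rho_j^2+h^2)/R.$$

Since $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, the drift of $\log H_j$ is at least $ch/R^2$. Its range is $O(K^6)$. So from any start, the expected number of blocks until $\rho_j>r/2$ is at most $CK^6R^2/h$. By Markov's inequality and restarting, this happens within $R^3m/2$ steps except with probability $2^{-cR/K^6}$.

*Approaching the circle.* Let $y_j=\rho_j-r$. While $\rho_j\ge r/4$, (11), (12), (R2) and (R3) give

$$y_{j+1}=(1-hg_j)y_j+\zeta_{j+1}+O(h\sigma),\qquad c\le g_j\le\Lambda^C.$$

Here $g_j$ is known at time $jn$, and $\zeta_{j+1}$ is a martingale difference bounded by $Ch$ with variance at most $Ch\sigma^2$. Hence, for $0<v\le1/\sigma$,

$$\mathbb E_{jn}\cosh(vy_{j+1})\le e^{Chv\sigma}\cosh\big(v(1-ch)y_j\big).$$

Iterate backward from $v=1/\sigma$. The exponents form a geometric series, so

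$$\mathbb E\big[\cosh(y_J/\sigma);\ \rho_j\ge r/4\text{ for all }j<J\big]\le C\cosh\big((1-ch)^Jy_0/\sigma\big).\tag{15}$$

A path from $\rho>r/2$ to $\rho<r/4$ must visit $|y|\le r/2$. From there, (15) bounds the probability of a first exit at any given block by $Ce^{-r/(4\sigma)}$. There are at most $\kappa^4$ blocks, so such exits are negligible.

After $CK^6/h$ blocks, the right side of (15) is bounded. Markov's inequality and a union bound prove (a), since $\kappa^4e^{-K^7/2}\ll\kappa^{-20}$ and $Z$ moves by $O(h)\ll\sigma$ within a block. The same argument from a good start proves the first claim of (b).

For the last claim, the right side of (15) is bounded after $Km$ steps from a good start. So $\big||Z_t|-r\big|\le C\sigma$ with probability at least $0.9$. By (14), the phase displacement up to time $2Km$, stopped on leaving the annulus, has $L^2$ norm $O(\sqrt{K/\kappa})=o(\sigma)$. Finally, $|z-re^{i\vartheta(z)}|\le C\big||z|-r\big|$ on the annulus. ∎

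### C. Proof of Lemma 5

During the first $n$ steps, each loop is within total variation $C\sigma\sqrt R$ of $P^{Z_0}$ started from its own history. By (R1), we can therefore make $X_n=\tilde X_n$ with probability at least $1/2$. We still have $|Z_n-\tilde Z_n|\le C\sigma$.

Along a common continuation of length $u$, the difference is at most $C\sigma e^{-u/(2m)}+C\kappa^{-10}$. Over $p^+$ steps, the squared differences of the logits thus sum to at most $C\sigma^2m/T\le CK^3$. Apply Lemma 1(a). ∎

### D. Proof of Lemma 6

By Lemma 4(b), we may stop the loop when $\big||Z_t|-r\big|>3K^7\sigma$. The phase moves by at most $C\kappa$ in $B+n$ steps, so stopping changes the moments below by $O(\kappa^{-16})$.

Sum (14) over $B/n$ blocks. The total drift is $O(\kappa^{-0.24})$, which is negligible next to $\delta\sqrt{DB}$. This proves the second moment formula. Burkholder's inequality bounds the fourth moment by $C(h^2B/n)^2\le R^C\kappa^{-1/2}$.

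The mean needs more care, since the drift allowed by (14) exceeds $DB$. We show that the part of the drift that does not come from $w_t$ averages to a constant.

*Step 1: Isolating the Drift.* Call a loop *free* if $w_t\equiv0$. For a free loop, $(X_t,Z_te^{i\omega t})$ is a time-homogeneous Markov chain. Let $e(X,z)$ be $\mathbb E\Delta_0$ for the free loop started at $(X,z)$. By (12) and (13), $|e|\le R^Ch/\kappa$ on $\big||z|-r\big|\le6K^7\sigma$.

For fixed symbols, $Z_n=(1-\lambda/m)^nz+\text{const}$. So $\Delta_0$ has $C^2$ norm $O(h)$ as a function of $z$, and Lemma 1(b) gives $\|e(X,\cdot)\|_{C^2}\le R^Ch$. Taylor's formula on discs of radius $\sigma$ then gives

$$|\nabla e|\le C\big(\sigma^{-1}R^Ch/\kappa+\sigma R^Ch\big)\le R^Ch\kappa^{-1/2}\quad\text{on }\big||z|-r\big|\le5K^7\sigma.$$

Multiply $e$ by a radial cutoff. This yields a function $g$ that equals $e$ on $\big||z|-r\big|\le3K^7\sigma$, is bounded by $E:=R^Ch/\kappa$, and is $\sqrt\kappa E$-Lipschitz in $z$.

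Compare a loop of type $(w,\beta)$ with the free loop started from the same state at time $t$. Along a common path, their values of $\hat Z_{t+n}$ differ by $hw_t+O(h^2\kappa^{-0.99})$. The laws of their blocks differ by at most $R^Ch\kappa^{-0.99}$ in total variation. Therefore

$$\mathbb E_t\Delta_t=g(X_t,Z_te^{i\omega t})+h\operatorname{Im}(\mu w/Z_t)-h\beta+O(R^Ch^2\kappa^{-0.99}).\tag{16}$$

*Step 2: Averaging.* We claim that there is a constant $\bar g$, with $|\bar g|\le E$, such that every loop satisfies

$$\mathbb E\,\frac1B\sum_{t<B}g(X_t,Z_te^{i\omega t})=\bar g+O(\kappa^{-0.1}E).\tag{17}$$

Along a common path, a loop stays within $2\kappa^{-0.99}$ of the free loop with the same start. Over $B$ steps their laws differ by at most $2\kappa^{-0.99}\sqrt{B/T}=O(\kappa^{-0.115})$. So it suffices to compare two free loops. We couple them up to a shift of time, in rounds.

In one round, first run both for $\lceil R^3m\rceil$ steps. They are then at good times with high probability. Restart both clocks, and call the new initial values $Z_0,\tilde Z_0$. By (2), there is $l\le C\sigma^{-2}\le m$ such that $\vartheta(Z_0)+\omega l$ is within $\sigma$ of $\vartheta(\tilde Z_0)$ modulo $2\pi$.

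Next run the first loop for $Km+l$ steps and the second for $Km$ steps. By Lemma 4(b), their values of $Z_te^{i\omega t}$ are within $C\sigma$ with probability at least $1/2$. Restart both again and apply Lemma 5.

Each round takes at most $2R^3m$ steps and succeeds with probability at least $e^{-CK^3}$, whatever its starting states. So one of the first $\lceil\Lambda\rceil$ rounds succeeds except with probability $1/\kappa$, and these rounds take at most $R^4m$ steps.

After a success, the two loops have the same $X$, and their values of $Z$ differ by $O(\kappa^{-10})$. By Lemma 1(a), they can be made to emit the same symbols forever, except with probability $1/\kappa$. The two expected averages thus differ by $O(E(R^4m/B+1/\kappa))$. This proves (17).

*Step 3: Tuning.* Set $\beta=\bar g/h$, so that $|\beta|\le R^C/\kappa$. By telescoping, $\theta_B-\theta_0=\frac1n\sum_{t<B}\Delta_t+O(h)$. Insert (16) and (17). The terms $\bar g$ and $h\beta$ cancel, and the errors total $O(R^C\kappa^{-0.35})$.

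By the fourth moment bound, replacing $Z_t$ by $re^{i\theta_0}$ in the remaining term costs $O(R^C\kappa^{-3/8})$. Both errors are $O(\delta DB)$. ∎

## VII. Discussion

A logistic autoregressive unit can hold a continuous phase forever, with gain and decay arbitrarily close to the thresholds at which it must forget everything. For long filters, the existence of a spectral density is thus a real restriction, even when the stationary law is unique and every transition probability is bounded away from zero.

The time scales in the construction are far too large to simulate. It is natural to ask whether a simple filter, with a tail proportional to $\ell^{-\gamma}\cos(\omega\ell)$ for $1<\gamma<3/2$, also keeps time after one parameter is tuned. We do not know whether the subpolynomial factor in (4) can be removed, or whether every irrational frequency can occur.
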